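\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\est}{\hat{\mathcal{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Tracking the Error of Streaming Kaczmarz Solvers\\ and Stopping at the Best Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large linear inverse problems are often solved from a stream of equations by the randomized block Kaczmarz method, and its progress is judged from residuals.
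When the problem is ill-posed, a small residual does not imply a small error.
When the data are also noisy, the error eventually grows while the residual levels off.
We prove that the error itself can be tracked.
Run the solver on two disjoint sets of equations and return the midpoint of the two iterates.
For mildly ill-posed problems whose solution is smoother than the rows, half the distance between the iterates equals the error of the midpoint up to a factor $1\pm k^{-\delta}$.
This holds with high probability, simultaneously over all iterations $k$ after a burn-in, uniformly in the noise level, and also when the equations are reused over many passes.
It yields a sequential stopping rule whose error is $1+o(1)$ times that of the best iterate in hindsight.
The rule needs no noise level, no singular values and no bound on the solution.
The smoothness threshold is sharp, and no statistic of the data can track the error of the Landweber iteration in this way.
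\end{abstract}

\section{Introduction}\label{sec:intro}

In imaging, deconvolution and collocation, a linear inverse problem is often too large to be handled at once. Its solution $x^*$ is then approximated from a random stream of small blocks of equations, typically by a generalized block randomized Kaczmarz (GBRK) method \cite{StrohmerVershynin,GowerRichtarik}. Such a method must be told when to stop. For consistent streams with sub-exponential residuals, Pritchard and Patel \cite{PritchardPatel} showed how to track a moving average of the residuals, attach an uncertainty set to it, and control the risks of stopping too early or too late.

The residual, however, only stands in for the error $\|x_k-x^*\|$. In an ill-posed problem the two differ by an unknown and unbounded factor. With noisy data the error falls and then rises, and the user wants the iterate at which it turns. An experiment in \cite{PritchardPatel} suggests that averaged residuals follow the error more closely than single residuals do. This raises the question of whether the error itself can be tracked. General theory is discouraging: error bars cannot adapt to an unknown smoothness beyond a narrow range \cite{Li,RobinsVdV}, because a solution can have a component that the data do not reveal.

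We show that for GBRK the answer is nevertheless yes. Let $x_k$ and $x_k'$ be two runs that use separate equations, and set
\begin{equation}\label{eq:defs}
\bar x_k=\tfrac12(x_k+x_k'),\qquad \err_k=\|\bar x_k-x^*\|,\qquad \est_k=\tfrac12\|x_k-x_k'\|.
\end{equation}
Our main result (Theorem~\ref{thm:main}) concerns mildly ill-posed problems whose solution is smoother than the rows. It states that, with probability at least $1-Ck_0^{-c}$,
\begin{equation}\label{eq:main}
\left|\frac{\est_k}{\err_k}-1\right|\le k^{-\delta}\qquad\text{for all } k_0\le k\le K .
\end{equation}
The constants do not depend on the dimension, the number of equations or the noise level. The horizon $K$ can be infinite for a stream of fresh equations, and can cover many passes over a finite data set (Appendix~\ref{sec:app}). From \eqref{eq:main} we derive a sequential rule that matches the best iterate of the realized trajectory with leading constant one, and that reports the error it has achieved (Corollary~\ref{cor:stop}). We also prove an additive form of \eqref{eq:main} that holds for every system and every solution (Theorem~\ref{thm:any}). For consistent streams with a regular spectrum, two of the moving averages of \cite{PritchardPatel} already determine the error of a single run asymptotically (Theorem~\ref{thm:single}).

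The mechanism is as follows. Each Kaczmarz step moves along a row, and so adds a rough component to the error. These components decay more slowly than a smooth initial error, and they eventually dominate whatever the data cannot reveal. They are also spread over many directions, as is the propagated noise. The errors of two independent runs therefore become orthogonal, and for orthogonal errors $\est_k=\err_k$.

\begin{remark}
The idea of comparing two Kaczmarz runs is due to van Lith, Hansen and Hochstenbach \cite{Twin}. Their twin error gauge uses two deterministic sweeps over the same data in opposite orders. We are not aware of a relative accuracy guarantee for it. Discrepancy principles for stochastic iterations are analyzed in \cite{JahnJin,JahnPVS,RealSW}; they compare a residual with the noise level and do not estimate the error. Oracle inequalities with leading constant one are known for spectral filters when the singular system and the noise level are given \cite{CGPT}. Finally, Berthier, Bach and Gaillard \cite{BBG} showed that the roughness of the rows limits the expected convergence rate of noiseless stochastic gradient descent. We need a pathwise form of this saturation. It is the price of \eqref{eq:main}: we find the best Kaczmarz iterate, but for very smooth solutions other methods can be more accurate.
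\end{remark}

\section{Notation}\label{sec:notation}

The unknown lies in a real separable Hilbert space $\mathcal H$, for instance $\mathbb R^n$ with a weighted inner product. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ for the Hilbert--Schmidt norm, and $\preceq$ for the positive semidefinite order. The operator $v\otimes v$ maps $u$ to $\ip{v}{u}v$. Objects of the second run carry a prime, and every statement about one run applies to both. A hat marks an estimator.

\section{Problem Formulation \& Algorithm}\label{sec:algor}

We first describe the streams and the solver. We then state the two conditions under which the error can be tracked to relative accuracy, and finally give the algorithm.

\subsection{Streams and the solver}

An observation is a pair $(\tilde A_k,\tilde b_k)$ with $\tilde A_k:\mathcal H\to\mathbb R^p$ and $\tilde b_k=\tilde A_kx^*+\tilde w_k$. Orthonormalizing a block does not change a GBRK step, so we assume that $\tilde A_k\tilde A_k^*=I$, and $\tilde w_k$ denotes the noise after this normalization. The solver is
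\begin{equation}\label{eq:gbrk}
x_k=x_{k-1}-\tilde A_k^*\tilde r_k,\qquad \tilde r_k=\tilde A_kx_{k-1}-\tilde b_k .
\end{equation}

Observations come from a \emph{source} of size $m\in\mathbb N\cup\{\infty\}$. If $m<\infty$, the source consists of $m$ fixed blocks, whose noise is drawn once, and each iteration selects a block uniformly and independently. If $m=\infty$, the observations are independent and identically distributed, and each counts as a distinct block with its own noise.

\begin{assumption}\label{as:noise}
The two runs start from the same point $x_0$ and use independent sources of size $m$ for the same $x^*$. Let $\mathcal G$ be the $\sigma$-algebra generated by the sampling of the coefficient blocks in both runs. Given $\mathcal G$, the noise vectors of distinct blocks are independent centered Gaussians with covariances between $\Lambda^{-1}\sigma^2I$ and $\sigma^2I$, where $\sigma\ge0$ and $\Lambda\ge1$.
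\end{assumption}

Two such sources are obtained by splitting one data set, or one stream, into halves. The consistent streams of \cite{PritchardPatel} correspond to $\sigma=0$.

\subsection{Rough rows and smooth solutions}

Let $P_k=\tilde A_k^*\tilde A_k$ be the orthogonal projection onto the row space of the $k$th block. Put
\[
M=\ex[P_k],\qquad T=I-M,\qquad \|v\|_{(t)}^2=\ip{v}{(I+tM)^{-1}v}\quad(t\ge1).
\]
Then $0\preceq M\preceq I$ and $\tr M=p$. The norm $\|v\|_{(t)}$ measures the part of $v$ along eigenvalues of $M$ below about $1/t$. The faster it decays in $t$, the smoother $v$ is. Fix a horizon $K\in\mathbb N\cup\{\infty\}$. The next two conditions are imposed on each source, for all real $t$ with $1\le t\le4K$.

\begin{assumption}\label{as:rows}
There is $\gamma\in(0,1)$ such that every unit vector $a$ in the row space of a block satisfies
$\Lambda^{-1}t^{-\gamma}\le\|a\|_{(t)}^2\le\Lambda t^{-\gamma}$.
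\end{assumption}

\begin{assumption}\label{as:solution}
The initial error $e_0=x_0-x^*$ is nonzero, and there are $\nu\in(\gamma,1]$ and $R>0$ such that
$\|e_0\|_{(t)}^2\le R\,t^{-\nu}\|e_0\|^2$.
\end{assumption}

Assumption~\ref{as:rows} says that the spectrum decays polynomially and that all rows are about equally rough. Assumption~\ref{as:solution} follows from the classical source condition $e_0\in\operatorname{range}(M^{\nu/2})$. Appendix~\ref{sec:app} verifies both for deconvolution, for collocation, and for random subsets of such problems. We do not assume that the residuals are sub-exponential.

\subsection{Solver with error tracking and stopping}

Algorithm~\ref{algo} uses none of $\sigma,\gamma,\nu,\Lambda,R$. Beyond the two runs, it computes one distance per iteration and stores one vector.

\begin{algorithm}[ht]
\caption{Tracking and stopping on the error}\label{algo}
\begin{algorithmic}[1]
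\REQUIRE $x_0$, burn-in $k_0\ge2$, horizon $K\ge k_0$, tolerance $\upsilon\ge0$, look-ahead $\eta>0$.
\STATE $x_0'\leftarrow x_0$
\FOR{$k=1,2,\dots$}
\STATE Update $x_k$ and $x_k'$ by \eqref{eq:gbrk}, each from its own source.
\IF{$k\ge k_0$}
\STATE Compute $\est_k=\frac12\|x_k-x_k'\|$.
\STATE If $k=k_0$ or $\est_k<\est_j$, set $j\leftarrow k$ and store $\bar x_j$.
\STATE If $\est_j\le\upsilon$, or $k\ge j^{1+\eta}$, or $k=K$, return $\bar x_j$ and $\est_j$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Point estimate.} With $e_k=x_k-x^*$, the definitions \eqref{eq:defs} give
\begin{equation}\label{eq:identity}
\err_k^2-\est_k^2=\ip{e_k}{e_k'},\qquad
\err_k^2+\est_k^2=\tfrac12\bigl(\|e_k\|^2+\|e_k'\|^2\bigr).
\end{equation}
The estimate is thus accurate when the two errors are nearly orthogonal. The burn-in is needed because the runs start at the same point.

\paragraph{Stopping criterion.} The algorithm stops when the tolerance is met. If noise makes the tolerance unattainable, it stops once the best estimate, found at iteration $j$, has not been improved by iteration $j^{1+\eta}$.

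\section{Consistency of the Estimators and of the Stopping Rule}\label{sec:conver}

Let $\Pi_{k,j}=(I-P_k)\cdots(I-P_{j+1})$, with $\Pi_{k,k}=I$, and let $\Pi_k=\Pi_{k,0}$. By \eqref{eq:gbrk},
\[
e_k=s_k+z_k,\qquad s_k=\Pi_ke_0,\qquad z_k=\sum_{j=1}^k\Pi_{k,j}\tilde A_j^*\tilde w_j .
\]
We call $s_k$ the noise-free part and $z_k$ the noise part. We first bound how much either part can concentrate in one direction. We then show that both are much larger in norm than these bounds. Together with \eqref{eq:identity}, this gives the main theorem.

\subsection{Estimates for every system}

This subsection uses only Assumption~\ref{as:noise}. Note that $\|\Pi_kv\|$ is nonincreasing in $k$ and that $\ex\Pi_k=T^k$. The second claim below is an averaged analogue of an inequality of Sakai \cite{Sakai}.

\begin{lemma}\label{lem:energy}
For $v\in\mathcal H$ let $D=\|v\|^2-\ex\|\Pi_kv\|^2$. Then
\[
\sum_{j=0}^{k-1}\ex\ip{\Pi_jv}{M\Pi_jv}=D\qquad\text{and}\qquad \ex\|\Pi_kv-v\|^2\le3D .
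\]
\end{lemma}
\begin{proof}
For the identity, sum the expectations of $\|\Pi_jv\|^2-\|\Pi_{j+1}v\|^2=\|P_{j+1}\Pi_jv\|^2$. By Jensen's inequality and $M\succeq\frac12(I-T^2)$,
\[
D\ge\sum_{j<k}\ip{v}{MT^{2j}v}\ge\tfrac12\ip{v}{(I-T^{2k})v}\ge\tfrac12\ip{v}{(I-T^k)v}.
\]
Hence $\ex\|\Pi_kv-v\|^2=2\ip{v}{(I-T^k)v}-D\le3D$.
\end{proof}

\paragraph{The noise-free part is spread out.} Let $S_k=\ex[s_k\otimes s_k]$. We use the standard recursion for this operator (see, e.g., \cite{Agaskar}) together with time reversal.

\begin{lemma}\label{lem:spread}
For $l\ge k\ge1$, we have $\|S_l\|_F^2\le\|S_k\|_F^2\le2\|e_0\|_{(k)}^2\,\ex\|s_k\|^2$.
\end{lemma}
\begin{proof}
On Hilbert--Schmidt operators, $X\mapsto(I-P_1)X(I-P_1)$ is an orthogonal projection. Its expectation $\Phi$ therefore satisfies $0\preceq\Phi\preceq I$, and $S_j=\Phi^jS_0$. It follows that $\ip{S_i}{S_j}_F=\ip{\Phi^{i+j}S_0}{S_0}_F$ is nonincreasing in $i+j$. This proves the first inequality. With $\bar S=\frac1k\sum_{j<k}S_j$, it also gives
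\[
\|S_k\|_F^2\le\ip{S_k}{\bar S}_F\le\|\bar S\|\,\ex\|s_k\|^2 .
\]
Let $u$ be a unit vector. Since $\Pi_j^*$ and $\Pi_j$ have the same law, the Cauchy--Schwarz inequality and Lemma~\ref{lem:energy} yield
\[
\ip{u}{\bar Su}=\frac1k\sum_{j<k}\ex\ip{\Pi_ju}{e_0}^2
\le\frac{\|e_0\|_{(k)}^2}{k}\sum_{j<k}\ex\ip{\Pi_ju}{(I+kM)\Pi_ju}\le2\|e_0\|_{(k)}^2 .\qedhere
\]
\end{proof}

\paragraph{The noise part is spread out.} Stack the distinct blocks used up to time $k$ into $A_{[k]}$, and their noise vectors into $w_{[k]}$. Let $n_k$ be the largest number of times that one block has been used; for $m=\infty$ it equals $1$.

\begin{lemma}\label{lem:noise}
There is a $\mathcal G$-measurable operator $N_k$ with $z_k=N_kw_{[k]}$ and $N_kA_{[k]}=I-\Pi_k$. Given $\mathcal G$, the vector $z_k$ is a centered Gaussian whose covariance $\Gamma_k$ satisfies
\[
\Gamma_k\preceq\sigma^2n_k(I-\Pi_k\Pi_k^*),\qquad \tr\Gamma_k\ge\Lambda^{-1}\sigma^2\|N_k\|_F^2 .
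\]
\end{lemma}
\begin{proof}
Let $F=[\,\Pi_{k,1}\tilde A_1^*,\dots,\Pi_{k,k}\tilde A_k^*\,]$. Let $B$ be the repetition matrix that maps $w_{[k]}$ to $(\tilde w_1,\dots,\tilde w_k)$, and put $N_k=FB$. Then $\|B\|^2=n_k$. Since $\Pi_{k,j-1}=\Pi_{k,j}(I-P_j)$, the following sums telescope:
\[
N_kA_{[k]}=\sum_j\Pi_{k,j}P_j=I-\Pi_k,\qquad FF^*=\sum_j\Pi_{k,j}P_j\Pi_{k,j}^*=I-\Pi_k\Pi_k^* .
\]
Finally, $\Lambda^{-1}\sigma^2N_kN_k^*\preceq\Gamma_k\preceq\sigma^2N_kN_k^*\preceq\sigma^2n_kFF^*$.
\end{proof}

These two lemmas already give a guarantee with no condition on the system or the solution.

\begin{theorem}\label{thm:any}
Suppose Assumption~\ref{as:noise} holds. Let $\beta_k^2=4\|e_0\|_{(k)}^2+2\sigma^2\ex n_k$, and define $\beta_k'$ in the same way from the second source. Then, for every $k\ge1$,
\[
\ex\bigl(\est_k^2-\err_k^2\bigr)^2\le\beta_k\beta_k'\,\bigl(\ex\|e_k\|^2\;\ex\|e_k'\|^2\bigr)^{1/2}.
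\]
\end{theorem}
\begin{proof}
We have $\ex[e_k\otimes e_k]=S_k+\ex\Gamma_k$. By Lemmas~\ref{lem:spread} and~\ref{lem:noise},
\[
\|S_k+\ex\Gamma_k\|_F^2\le2\|S_k\|_F^2+2\|\ex\Gamma_k\|\tr\ex\Gamma_k\le\beta_k^2\,\ex\|e_k\|^2 .
\]
By \eqref{eq:identity} and independence, the left side of the claim is the Hilbert--Schmidt inner product of $\ex[e_k\otimes e_k]$ and $\ex[e_k'\otimes e_k']$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Size of the noise-free part}

For the rest of this section, Assumptions~\ref{as:noise}--\ref{as:solution} hold and $k\le K$. We rescale the problem, and $\sigma$ with it, so that $\|e_0\|=1$. The constants $c,C>0$ may change from line to line. They depend only on $p,\gamma,\nu,\Lambda,R$, and on the exponents $\delta,\epsilon,\eta$ where these appear. ``Large'' means larger than such a constant. An event is \emph{likely} if it fails with probability at most $Ck^{-c}$.

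\begin{lemma}\label{lem:upper}
For $v\in\mathcal H$ and every integer $n$ with $1\le n\le4K$,
\[
\frac1n\sum_{l=1}^n\ex\|\Pi_lv-T^lv\|^2\le2\Lambda n^{-\gamma}\|v\|^2,\qquad
\ex\|\Pi_nv\|^2\le2\|v\|_{(n)}^2+2\Lambda n^{-\gamma}\|v\|^2 .
\]
In particular, $\ex\|s_n\|^2\le Cn^{-\gamma}$.
\end{lemma}
\begin{proof}
With $v_j=\Pi_jv$, we have $v_l-T^lv=\sum_{j\le l}T^{l-j}(M-P_j)v_{j-1}$. The summands are martingale differences, so
\[
\ex\|v_l-T^lv\|^2\le\sum_{j\le l}\ex\|T^{l-j}P_jv_{j-1}\|^2 .
\]
For $\mu\in[0,1]$ we have $\frac1n\sum_{i<n}(1-\mu)^{2i}\le\min\{1,1/(n\mu)\}\le2/(1+n\mu)$. The average over $l\le n$ is therefore at most $2\sum_j\ex\|P_jv_{j-1}\|_{(n)}^2$. Assumption~\ref{as:rows} and $\sum_j\|P_jv_{j-1}\|^2\le\|v\|^2$ give the first claim. For the second, bound $\ex\|v_n\|^2$ by the average over $l\le n$ of
$\ex\|v_l\|^2=\|T^lv\|^2+\ex\|v_l-T^lv\|^2$.
\end{proof}

\paragraph{The early steps determine the error.} Let $L=(4\Lambda^2)^{1/(1-\gamma)}$. For $\mu\in[0,1]$ and $l\ge2L$,
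\[
(1-\mu)^{2l}\le\frac1{1+l\mu}\le e^{4L}(1-\mu)^{2l}+\frac2L\cdot\frac1{1+l\mu/L}.
\]
The left inequality holds for all $l\ge1$. The right one follows by treating $\mu\le L/l$ and $\mu>L/l$ separately. By Assumption~\ref{as:rows} and the choice of $L$, every unit vector $a$ in the row space of a block satisfies, for $l\le4K$,
\begin{equation}\label{eq:rowdecay}
\|T^la\|^2\le\Lambda l^{-\gamma},\qquad\text{and}\qquad\|T^la\|^2\ge\frac{e^{-4L}}{2\Lambda}\,l^{-\gamma}\quad\text{if }l\ge2L .
\end{equation}
Let $d_j=P_js_{j-1}$ be the $j$th noise-free step. Then $s_J=e_0-\sum_{j\le J}d_j$ and $\sum_{j\le J}\|d_j\|^2=1-\|s_J\|^2$.

\begin{lemma}\label{lem:early}
Let $J=\lceil k^{(1-\gamma)/4}\rceil$ and $\kappa=\min\{\nu-\gamma,\ \gamma(1-\gamma)/4\}$. Define
\[
\Delta_{k,l}=\|s_{J+l}\|-\Bigl(\sum_{j\le J}\|T^ld_j\|^2\Bigr)^{1/2}.
\]
Then $\frac1k\sum_{l=k}^{4k}\ex\Delta_{k,l}^2\le Ck^{-\gamma-\kappa}$.
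\end{lemma}
\begin{proof}
Write
\[
s_{J+l}=T^le_0+\bigl(s_{J+l}-T^ls_J\bigr)-y_J,\qquad y_j=\sum_{i\le j}T^ld_i .
\]
The first term satisfies $\|T^le_0\|^2\le\|e_0\|_{(l)}^2\le Rk^{-\nu}$. For the second, condition on the first $J$ blocks and apply Lemma~\ref{lem:upper} with $n=4k$:
\[
\frac1k\sum_{l=k}^{4k}\ex\|s_{J+l}-T^ls_J\|^2\le Ck^{-\gamma}\ex\|s_J\|^2\le Ck^{-\gamma}J^{-\gamma}.
\]
It remains to show that the summands of $y_J$ are nearly orthogonal. Since $d_j=P_jd_j$ and $\sum_j\|d_j\|^2\le1$,
\[
\Bigl|\|y_J\|^2-\sum_{j\le J}\|T^ld_j\|^2\Bigr|
=2\Bigl|\sum_{j\le J}\ip{P_jT^ly_{j-1}}{d_j}\Bigr|
\le2\Bigl(\sum_{j\le J}\|P_jT^ly_{j-1}\|^2\Bigr)^{1/2}.
\]
By \eqref{eq:rowdecay} and the Cauchy--Schwarz inequality, $\|y_{j-1}\|^2\le J\Lambda k^{-\gamma}$. Moreover, $P_j$ is independent of $y_{j-1}$, and $\|MT^{2l}\|\le1/k$. The last display therefore has expectation at most
\[
2\bigl(J^2\Lambda k^{-1-\gamma}\bigr)^{1/2}\le Ck^{-\gamma-(1-\gamma)/4}.
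\]
Combine the three bounds by the triangle inequality, using $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$.
\end{proof}

\begin{lemma}\label{lem:size}
For every $\epsilon>0$, it is likely that $ck^{-\gamma}\le\|s_l\|^2\le k^{\epsilon-\gamma}$ for all $l\in[k,2k]$.
\end{lemma}
\begin{proof}
We may assume that $k$ is large. Since $\|s_l\|$ is nonincreasing, the upper bound follows from Lemma~\ref{lem:upper} and Markov's inequality at $l=k$.

By Lemma~\ref{lem:early}, some deterministic $l\in[2k,4k]$ has $\ex\Delta_{k,l}^2\le Ck^{-\gamma-\kappa}$. By \eqref{eq:rowdecay},
\[
\|s_{2k}\|\ge\|s_{J+l}\|\ge ck^{-\gamma/2}\bigl(1-\|s_J\|^2\bigr)^{1/2}-|\Delta_{k,l}| .
\]
By Markov's inequality, the events $\|s_J\|^2\le\frac12$ and $\Delta_{k,l}^2\le k^{-\gamma-\kappa/2}$ are likely.
\end{proof}

\paragraph{Orthogonality at every iteration.} We next combine Lemmas~\ref{lem:energy} and~\ref{lem:spread} by the dyadic argument of Rademacher and Menshov.

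\begin{lemma}\label{lem:chain}
If $k$ is a power of two, then
\[
\ex\max_{k\le l\le2k}\ip{s_l}{s_l'}^2\le C(1+\log_2k)^2\,k^{-2\gamma-(\nu-\gamma)/2}.
\]
\end{lemma}
\begin{proof}
Put $X_l=\ip{s_l}{s_l'}$, $D_l=\ex\|s_l\|^2+\ex\|s_l'\|^2$ and $b=\max\{\|S_k\|_F,\|S_k'\|_F\}$. Lemmas~\ref{lem:spread} and~\ref{lem:upper} give $D_k\le Ck^{-\gamma}$ and $b\le Ck^{-(\nu+\gamma)/2}$. They also give $\|S_l\|,\|S_l'\|\le b$ for all $l\ge k$. For $k\le j<l$, write
\[
X_l-X_j=\ip{s_l-s_j}{s_l'}+\ip{s_j}{s_l'-s_j'} .
\]
By the independence of the runs and Lemma~\ref{lem:energy}, applied conditionally at time $j$,
\[
\ex(X_l-X_j)^2\le2b\,\ex\|s_l-s_j\|^2+2b\,\ex\|s_l'-s_j'\|^2\le6b\,(D_j-D_l).
\]
There are $q=1+\log_2k$ partitions of $[k,2k]$ into intervals of a common length $1,2,4,\dots,k$. For each partition, the sum of the squared increments of $X$ has expectation at most $6bD_k$. Every $X_l-X_k$ is a sum of at most one increment from each partition. Hence $\ex\max_l(X_l-X_k)^2\le6q^2bD_k$. Finally, $\ex X_k^2=\ip{S_k}{S_k'}_F\le b^2$.
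\end{proof}

\subsection{Size of the noise part}

The natural scale of $\|z_k\|^2$ is
\[
Z_k=\sigma^2(1+k/m)\,k^{1-\gamma}.
\]
The next lemma shows that this variance is shared by roughly $k^{1-\gamma}$ directions or more.

\begin{lemma}\label{lem:noisesize}
For every $\epsilon\in(0,1)$, it is likely that, for all $l\in[k,2k]$,
\[
\|\Gamma_l\|\le k^{\gamma-1+\epsilon}Z_k,\qquad k^{-3\epsilon}Z_k\le\tr\Gamma_l\le k^{3\epsilon}Z_k .
\]
\end{lemma}
\begin{proof}
We may assume that $k$ is large. Summing Assumption~\ref{as:rows} over the rows of a block and taking expectations gives
\begin{equation}\label{eq:trace}
p\Lambda^{-1}t^{-\gamma}\le\tr\bigl(M(I+tM)^{-1}\bigr)\le p\Lambda t^{-\gamma}\qquad(1\le t\le4K).
\end{equation}

\emph{Upper bounds.} If $m<\infty$, the number of other iterations up to $2k$ that use the block of a given iteration is binomial with mean at most $2k/m$. It is at least $x$ with probability at most $e^{4k/m-x}$. By a union bound, it is likely that
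\[
n_{2k}\le1+4k/m+2\log(2k)\le k^\epsilon(1+k/m).
\]
This is trivial if $m=\infty$. Lemma~\ref{lem:noise} now bounds $\|\Gamma_l\|$. Since $I-\Pi_l$ has finite rank, $\tr(I-\Pi_l\Pi_l^*)=\tr(I-\Pi_l^*\Pi_l)$, which is nondecreasing in $l$. By Jensen's inequality and \eqref{eq:trace}, its expectation at $l=2k$ is at most
\[
\tr(I-T^{4k})\le8k\tr\bigl(M(I+kM)^{-1}\bigr)\le Ck^{1-\gamma}.
\]
Markov's inequality and Lemma~\ref{lem:noise} give the upper bound on $\tr\Gamma_l$.

\emph{Lower bound.} We use the identity $N_lA_{[l]}=I-\Pi_l$: a solver that recovers weakly observed directions must amplify noise. Let $t=k^{1-\epsilon}$ and
\[
H=(I+tM/L)^{-1}-(I+tM)^{-1}.
\]
Then $0\preceq H\preceq tM$ and $H^2\preceq(I+tM/L)^{-1}$. By \eqref{eq:trace},
\[
\tr H\ge p\,t^{1-\gamma}\bigl(\Lambda^{-1}-\Lambda L^{\gamma-1}\bigr)\ge\frac{p\,t^{1-\gamma}}{2\Lambda},
\qquad
\tr\bigl(H(I+kM)^{-1}\bigr)\le p\Lambda tk^{-\gamma}.
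\]
Let $(u_i)$ be an orthonormal eigenbasis of $M$, with $Hu_i=h_iu_i$. Lemma~\ref{lem:upper} gives
\[
\ex\sum_ih_i\|\Pi_ku_i\|^2\le2p\Lambda tk^{-\gamma}+2\Lambda k^{-\gamma}\tr H\le Ck^{-\epsilon\gamma}\tr H .
\]
So it is likely that $\sum_ih_i\|\Pi_ku_i\|^2\le\frac12\tr H$. On this event, for all $l\ge k$,
\[
\|N_l\|_F\|A_{[l]}H\|_F\ge\tr\bigl((I-\Pi_l)H\bigr)\ge\sum_ih_i\bigl(1-\|\Pi_ku_i\|\bigr)\ge\tfrac14\tr H ,
\]
where the last step uses $1-x\ge\frac12(1-x^2)$. For $l\le2k$, Assumption~\ref{as:rows} gives $\|A_{[l]}H\|_F^2\le\min\{2k,m\}\,p\Lambda(L/t)^\gamma$. Therefore
\[
\|N_l\|_F^2\ge\frac{c\,t^{2-\gamma}}{\min\{k,m\}}\ge c\,k^{1-\gamma-2\epsilon}(1+k/m),
\]
and Lemma~\ref{lem:noise} completes the proof.
\end{proof}

\subsection{Uncertainty set and stopping criterion}

We need two standard consequences of the Gaussian Poincar\'e and concentration inequalities \cite[Theorems 3.20 and 5.6]{BLM}. Let $z$ be a centered Gaussian with covariance $\Gamma$, let $v$ be a fixed vector, and let $x\ge0$. Then each of the bounds
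\begin{equation}\label{eq:gauss}
|\ip{z}{v}|\le x\|\Gamma\|^{1/2}\|v\|,\qquad
\bigl|\|z\|-(\tr\Gamma)^{1/2}\bigr|\le(1+x)\|\Gamma\|^{1/2}
\end{equation}
fails with probability at most $2e^{-x^2/2}$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:noise}--\ref{as:solution} hold. Let $0<\delta<(\nu-\gamma)/4$ and $\epsilon>0$, and put
\[
V_k=\|e_0\|^2k^{-\gamma}+\sigma^2(1+k/m)\,k^{1-\gamma}.
\]
There are $c,C>0$, depending only on $p,\gamma,\nu,\Lambda,R,\delta,\epsilon$, with the following property. For every $k_0\ge1$, with probability at least $1-Ck_0^{-c}$, all $k$ with $k_0\le k\le K$ satisfy
\[
\left|\frac{\est_k}{\err_k}-1\right|\le k^{-\delta}
\qquad\text{and}\qquad
k^{-\epsilon}V_k\le\est_k^2\le k^{\epsilon}V_k .
\]
\end{theorem}
\begin{proof}
Fix $\delta'\in(\delta,(\nu-\gamma)/4)$ and $\epsilon'=\min\{\epsilon/4,(1-\gamma)/10\}$. Let $k\le K$ be a large power of two. All statements below hold simultaneously for $l\in[k,2k]$ and for both runs.

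The conclusions of Lemmas~\ref{lem:size} and~\ref{lem:noisesize}, with exponent $\epsilon'$, are likely. By Lemma~\ref{lem:chain} and Markov's inequality, so is $|\ip{s_l}{s_l'}|\le k^{-\gamma-\delta'}$. The intersection of these events belongs to $\mathcal G$, and on it
\begin{equation}\label{eq:ss}
|\ip{s_l}{s_l'}|\le Ck^{-\delta'}\|s_l\|\|s_l'\| .
\end{equation}

Let $\tau^2=k^{\gamma-1+2\epsilon'}Z_k$. Given $\mathcal G$, the vectors $s_l,s_l'$ are fixed and $z_l,z_l'$ are independent. Apply \eqref{eq:gauss} with $1+x=k^{\epsilon'/2}$ and take a union bound over $l$. It is likely that
\[
|\ip{z_l}{v}|\le\tau\|v\|\quad\text{for }v\in\{s_l,s_l',e_l'\},\qquad
\bigl|\|z_l\|-(\tr\Gamma_l)^{1/2}\bigr|\le\tau,
\]
and that the same holds with the runs exchanged. Since
\[
\tau^2\le k^{\gamma-1+5\epsilon'}\tr\Gamma_l\le k^{-(1-\gamma)/2}\tr\Gamma_l,
\]
we obtain $\tau\le2k^{-(1-\gamma)/4}\|z_l\|\le\frac12\|z_l\|$. Consequently
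\begin{equation}\label{eq:nocancel}
\|e_l\|^2\ge\|s_l\|^2+\|z_l\|^2-2\tau\|s_l\|\ge\tfrac12\bigl(\|s_l\|^2+\|z_l\|^2\bigr).
\end{equation}
Now write $\ip{e_l}{e_l'}=\ip{s_l}{s_l'}+\ip{s_l}{z_l'}+\ip{z_l}{e_l'}$. By \eqref{eq:ss}, \eqref{eq:nocancel} and $\delta'<(1-\gamma)/4$,
\[
|\ip{e_l}{e_l'}|\le Ck^{-\delta'}\|s_l\|\|s_l'\|+\tau\|s_l\|+\tau\|e_l'\|\le Ck^{-\delta'}\|e_l\|\|e_l'\| .
\]
By \eqref{eq:identity}, $|\err_l^2-\est_l^2|\le Ck^{-\delta'}(\err_l^2+\est_l^2)$, and the right side is positive. For large $k$, this is the first claim at iteration $l$.

It also shows that $\est_l^2$ is within constant factors of $\|e_l\|^2+\|e_l'\|^2$. By \eqref{eq:nocancel} and Lemmas~\ref{lem:size} and~\ref{lem:noisesize}, this sum lies between $ck^{-3\epsilon'}V_k$ and $Ck^{3\epsilon'}V_k$. Since $V_l$ and $V_k$ are comparable, the second claim follows.

Finally, sum the failure probabilities over the powers of two in $(k_0/2,K]$. Small values of $k_0$ are covered by enlarging $C$.
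\end{proof}

Thus the intervals $[\est_k/(1+k^{-\delta}),\ \est_k/(1-k^{-\delta})]$ are simultaneous uncertainty sets for the error, and they remain valid at data-dependent iterations. Up to a constant factor, $V_k$ is smallest at
\[
k\approx\min\bigl\{\|e_0\|^2/\sigma^2,\ \sqrt m\,\|e_0\|/\sigma\bigr\},
\]
which depends on neither $\gamma$ nor $\nu$. Algorithm~\ref{algo} finds the turning point without this information.

\begin{corollary}\label{cor:stop}
Suppose Assumptions~\ref{as:noise}--\ref{as:solution} hold, and that $K<\infty$, $\sigma>0$ or $\upsilon>0$. Let $0<\delta<(\nu-\gamma)/4$ and $\theta=k_0^{-\delta}$. With probability at least $1-Ck_0^{-c}$, Algorithm~\ref{algo} terminates, and the index $j$ of its output satisfies $|\est_j/\err_j-1|\le\theta$. Moreover:
\begin{enumerate}
\item[(i)] If $\est_j\le\upsilon$, then $\err_j\le\upsilon/(1-\theta)$, and $\err_l>\upsilon/(1+\theta)$ whenever $k_0\le l<j$.
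\item[(ii)] Otherwise,
\[
\|\bar x_j-x^*\|\le\frac{1+\theta}{1-\theta}\ \inf_{k_0\le l\le K}\|\bar x_l-x^*\| ,
\]
where the infimum includes the iterates that would have followed termination.
\end{enumerate}
\end{corollary}
\begin{proof}
Work on the event of Theorem~\ref{thm:main}, with $\epsilon$ small in terms of $\gamma$ and $\eta$. We may assume that $k_0$ is large. If $K=\infty$, then $\est_k\to\infty$ when $\sigma>0$ and $\est_k\to0$ when $\sigma=0$, so the algorithm terminates. The accuracy of $\est_j$ and claim (i) follow directly from the theorem.

For (ii), it suffices to show that $j$ minimizes $\est_l$ over $k_0\le l\le K$. This is clear if the algorithm stops at $K$. Suppose instead that it stops at $k\ge j^{1+\eta}$, and let $i=\lceil j^{1+\eta/2}\rceil\le k$. Then
\[
j^{-\gamma-\epsilon}\le\est_j^2\le\est_i^2\le i^\epsilon(i^{-\gamma}+Z_i).
\]
For small $\epsilon$ and large $j$, we have $2i^{\epsilon-\gamma}\le j^{-\gamma-\epsilon}$. Hence $Z_i\ge i^{-\gamma}$, and so $\est_j^2\le2i^\epsilon Z_i$.

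Now let $k<l\le K$. Then $i\le2l^{(1+\eta/2)/(1+\eta)}$, so $(l/i)^{1-\gamma}\ge2l^{2\epsilon}$ for small $\epsilon$ and large $l$. Therefore
\[
\est_l^2\ge l^{-\epsilon}Z_l\ge l^{-\epsilon}(l/i)^{1-\gamma}Z_i\ge2i^\epsilon Z_i\ge\est_j^2 .\qedhere
\]
\end{proof}

Claim (i) controls early and late stopping, the two risks considered in \cite{PritchardPatel}, but measures both in terms of the error.

\subsection{Tracking from the residuals alone}

Without noise, and with a slightly more regular spectrum, the second run can be omitted. Let
\[
W_k=\sum_{\lfloor k/2\rfloor<j\le k}\|\tilde r_j\|^2 .
\]
In the notation of \cite{PritchardPatel}, $W_k=\lambda\hat\rho_k^\lambda$ with window $\lambda=\lceil k/2\rceil$.

\begin{theorem}\label{thm:single}
Suppose Assumptions~\ref{as:noise}--\ref{as:solution} hold with $\sigma=0$ and $K=\infty$. Suppose also that $\lim_{l\to\infty}l^\gamma\|T^la\|^2$ exists for every $a$ in the row space of a block. Then, almost surely, $k^\gamma\|x_k-x^*\|^2$ has a finite positive limit, and
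\[
\lim_{k\to\infty}\ \frac1{\|x_k-x^*\|^2}\cdot\frac{W_k^2}{W_{\lfloor k/2\rfloor}-W_k}=1 .
\]
\end{theorem}
\begin{proof}
Here $e_k=s_k$. By monotonicity and Lemma~\ref{lem:upper}, $\|s_k\|\to0$ almost surely, so $\sum_j\|d_j\|^2=1$. By \eqref{eq:rowdecay}, the random variable $\Xi=\sum_j\lim_ll^\gamma\|T^ld_j\|^2$ lies in $[c,\Lambda]$. Dominated convergence shows that $l^\gamma\sum_{j\le J}\|T^ld_j\|^2\to\Xi$ as $l,J\to\infty$.

Fix $q\in\mathbb N$. For each power of two $k\ge2^q$, divide $[k,2k)$ into $2^q$ equal intervals. By Lemma~\ref{lem:early}, we can choose in each interval a deterministic $l$ with $\ex\Delta_{k,l}^2\le C2^qk^{-\gamma-\kappa}$. The sum of $k^\gamma\Delta_{k,l}^2$ over all chosen pairs has finite expectation, so its terms tend to zero almost surely. Since $J=o(k)$, it follows that $n^\gamma\|s_n\|^2\to\Xi$ along the chosen times $n=J+l$.

Every sufficiently large integer lies between two chosen times whose ratio is at most $1+2^{2-q}$. Since $\|s_n\|$ is monotone and $q$ is arbitrary, $n^\gamma\|s_n\|^2\to\Xi$ along all integers.

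Finally, $W_k=\|s_{\lfloor k/2\rfloor}\|^2-\|s_k\|^2$. Hence $W_k/\|s_k\|^2\to2^\gamma-1$ and $W_{\lfloor k/2\rfloor}/W_k\to2^\gamma$, which gives the claim.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We record two limits of Theorem~\ref{thm:main}. First, the solution must be strictly smoother than the rows.

\begin{proposition}\label{prop:threshold}
Let $\sigma=0$. Suppose the two sources have the same law and satisfy Assumption~\ref{as:rows} with $K=\infty$. For every $\alpha>0$ there is an $e_0\ne0$ that satisfies the bound of Assumption~\ref{as:solution} with $\nu=\gamma$ and some $R$, and for which $\pr(\est_l\le\alpha\err_l)\ge1-\alpha$ for infinitely many $l$.
\end{proposition}
\begin{proof}
Let $a$ be a row, and let $e_0$ be its projection onto the eigenvalues of $M$ in $[0,\vartheta]$, where $0<\vartheta<1$. Then $\|e_0\|_{(t)}^2\le\Lambda t^{-\gamma}$ and $\|e_0\|^2\le2\|a\|_{(1/\vartheta)}^2\le2\Lambda\vartheta^\gamma$. By \eqref{eq:rowdecay},
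\[
\|T^le_0\|^2\ge cl^{-\gamma}-(1-\vartheta)^{2l}\qquad(l\ge2L).
\]
By the first claim of Lemma~\ref{lem:upper}, every interval $[k,2k]$ contains an $l$ with $\ex\|e_l-T^le_0\|^2\le C\vartheta^\gamma l^{-\gamma}$. The same $l$ serves for $e_l'$. Both bounds use only Assumption~\ref{as:rows}, so $c$ and $C$ do not depend on $\vartheta$. Take $\vartheta$ small and apply Markov's inequality.
\end{proof}

Second, the result depends on the solver's randomness. Consider the Landweber iteration on a finite source, which replaces the step in \eqref{eq:gbrk} by its average over all blocks.

\begin{proposition}\label{prop:landweber}
Fix $p$, $\nu\in(0,1]$, $\mu_0\in(0,1]$ and $\rho>1$, and let $\mu>0$ be sufficiently small. Consider a finite source with $\|M\|\ge\mu_0$ for which $\mu$ is an eigenvalue of $M$. Let its noise be $N(0,\sigma^2I)$ with $\sigma^2=m\mu^{1+\nu}$, and let $k=\lceil\mu_0^{-1}\log(1/\mu)\rceil$. Then no function of the data is within a factor $\rho$ of the error of the $k$th Landweber iterate, with probability at least $3/4$, for every $e_0$ that satisfies the bound of Assumption~\ref{as:solution} with $R=2/\mu_0$.
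\end{proposition}
\begin{proof}
Let $u_1$ be a top unit eigenvector of $M$, and let $u$ be a unit eigenvector for $\mu$. The initial errors $u_1$ and $u_1+\mu^{\nu/2}u$ both satisfy the bound. The corresponding data are Gaussian with means at distance $\sigma$, so their laws are within total variation distance $0.4$.

The Landweber error is $T^ke_0$ plus a noise term whose mean square is at most $k^2p\sigma^2/m=k^2p\mu^{1+\nu}$. Also, $\|T^ku_1\|\le\mu$. As $\mu\to0$, the norm of the error divided by $\mu^{\nu/2}$ therefore tends in probability to $0$ in the first case and to $1$ in the second. A function as in the statement would distinguish the two laws with advantage $\frac12-o(1)$, which is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:con}

For mildly ill-posed problems with sufficiently smooth solutions, the error of a streaming Kaczmarz solver is observable to vanishing relative accuracy. The solver can therefore be stopped at a prescribed error, or at an asymptotically best iterate, without knowing the noise level. For exponentially decaying spectra, such as those produced by analytic kernels, we have proved only the additive bound of Theorem~\ref{thm:any}. Our results also rely on independent noise in the two sources, and do not cover a model error that is common to both.

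\appendix
\section{Areas of Application}\label{sec:app}

We verify Assumptions~\ref{as:rows} and~\ref{as:solution} for two infinite streams, and then show that both assumptions pass to finite data sets drawn from a stream.

\subsection{Deconvolution}

Let $\mathcal H=L^2(\mathbb T^d)$, with normalized measure on the torus. Observe $(\phi*x^*)(y)$ plus noise at uniformly random points $y$, where $\|\phi\|=1$. Suppose that $\mu_\omega=|\hat\phi(\omega)|^2$ is within constant factors of $(1+|\omega|)^{-2s}$ for $\omega\in\mathbb Z^d$, with $s>d/2$.

The rows are $a_y=\phi(y-\cdot)$, and $M$ is diagonal in the Fourier basis with eigenvalues $\mu_\omega$. For every $y$,
\[
\|a_y\|_{(t)}^2=\sum_\omega\frac{\mu_\omega}{1+t\mu_\omega}.
\]
Splitting the sum at $|\omega|=t^{1/(2s)}$ shows that Assumption~\ref{as:rows} holds with $K=\infty$ and $\gamma=1-d/(2s)$. Since $1+x\ge x^\nu$,
\[
\|e_0\|_{(t)}^2\le t^{-\nu}\sum_\omega\mu_\omega^{-\nu}|\hat e_0(\omega)|^2 .
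\]
So Assumption~\ref{as:solution} holds, with $\nu=\min\{1,r/s\}$, for every nonzero $e_0$ in a Sobolev space $H^r$ with $r>s-d/2$.

If $|\omega|^{2s}\mu_\omega$ converges as $|\omega|\to\infty$, then $l^\gamma\sum_\omega\mu_\omega(1-\mu_\omega)^{2l}$ converges as a Riemann sum with mesh $l^{-1/(2s)}$. Theorem~\ref{thm:single} then applies to noise-free data.

\subsection{Collocation at random points}

Consider $(I-\Delta)x=f$ on $\mathbb T^d$. Let $\mathcal H=H^{s+2}(\mathbb T^d)$, with $s>d/2$ and norm $\|(I-\Delta)^{1+s/2}x\|_{L^2}$. Each observation imposes the equation at a uniformly random point, with a possibly noisy value of $f$.

The isometry $x\mapsto(I-\Delta)^{1+s/2}x$ turns this into the deconvolution problem above, with $\hat\phi(\omega)$ proportional to $(1+|\omega|^2)^{-s/2}$. Hence all our results apply whenever $x_0-x^*$ is nonzero and lies in $H^{s+2+r}$ for some $r>s-d/2$.

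\subsection{Random subsets and multiple passes}

\begin{proposition}\label{prop:subset}
Suppose an infinite source satisfies Assumptions~\ref{as:rows} and~\ref{as:solution} for all $t\ge1$. Form a finite source by drawing $m$ blocks from it independently. Let $K<\infty$ and $U=\Lambda(4K)^{1-\gamma}$. With probability at least $1-8(pU+1)e^{-m/(10U)}$, the finite source satisfies both assumptions with horizon $K$ and constants $2\Lambda$ and $2R$.
\end{proposition}
\begin{proof}
We use the intrinsic-dimension Bernstein inequality \cite[Theorem 7.7.1]{Tropp}, which extends to Hilbert spaces by finite-dimensional approximation \cite{Minsker}. Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le U$ and $\sum_i\ex X_i^2\preceq V$. The inequality states that, for $x\ge\|V\|^{1/2}+U/3$,
\[
\pr\Bigl(\Bigl\|\sum_iX_i\Bigr\|\ge x\Bigr)\le8\,\frac{\tr V}{\|V\|}\exp\Bigl(-\frac{x^2/2}{\|V\|+Ux/3}\Bigr).
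\]

Let $t_0=4K$ and $Y_i=t_0(I+t_0M)^{-1/2}P_i(I+t_0M)^{-1/2}$. By Assumption~\ref{as:rows}, $0\preceq Y_i\preceq UI$ and $\tr\ex Y_i\le pU$. Also, $\ex Y_i\preceq I$. Take $X_i=Y_i-\ex Y_i$, so that $\ex X_i^2\preceq U\,\ex Y_i$. Let $V$ be $mU$ times the operator obtained from $\ex Y_1$ by raising its top eigenvalue to $1$.

We may assume that $m\ge10U$, since the claim is otherwise vacuous. The inequality with $x=m/2$ shows that, with the stated probability, $M_m=\frac1m\sum_iP_i$ satisfies
\[
\pm t_0(M_m-M)\preceq\tfrac12(I+t_0M).
\]
Multiplying by $t/t_0\le1$ gives $\frac12(I+tM)\preceq I+tM_m\preceq\frac32(I+tM)$ for all $t\le t_0$. Inverting these inequalities proves the claim.
\end{proof}

Conditionally on two such subsets, Theorem~\ref{thm:main} and Corollary~\ref{cor:stop} apply up to a horizon of order $(m/\log m)^{1/(1-\gamma)}$. This is a polynomially growing number of passes over the same noisy data.

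\end{document}
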